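\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title[The residual coefficient of variation]{A short proof of the Gaussian limit of the residual coefficient of variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Castillo and Padilla gave the Gaussian limit of the residual coefficient of variation of a generalized Pareto sample, as a process indexed by the threshold. A short proof is given for the whole range $\xi<1/4$. The covariance function is reduced to two expectations that do not involve the thresholds, so no truncated moments or covariance matrices have to be computed. The convergence is then strengthened to weak convergence in the Skorokhod space. Their transformation between heavy and light tails is also derived in a few lines.
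\end{abstract}

\section{Introduction}

Balkema \& de Haan~\cite{Balkema74} and Pickands~\cite{Pickands75} identified the generalized Pareto distribution (GPD) as the limit law of excesses over high thresholds. A random variable $X$ is $\GPD(\xi,\psi)$, with $\psi>0$, if its tail function is
\[
\Fb(x)=(1+\xi x/\psi)^{-1/\xi},\quad 0\le x<\sigma,
\]
read as $e^{-x/\psi}$ when $\xi=0$. The endpoint $\sigma$ is $\psi/|\xi|$ for $\xi<0$ and is infinite otherwise. Throughout, $Y$ denotes a $\GPD(\xi,1)$ variable, and
\[
\psi_t=\psi+\xi t,\qquad \lambda_k=1-k\xi .
\]

Three elementary properties will be used. First, differentiation shows that the \emph{reciprocal hazard} $\Fb/f$, where $f$ is the density, equals $\psi+\xi x$. Second, $\Fb(t+\psi_ty)/\Fb(t)=\Pr(Y>y)$, which is the \emph{threshold stability}
\begin{equation}\label{eq:stab}
(X\mid X>t)\overset{d}{=}t+\psi_tY,\quad 0\le t<\sigma .
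\end{equation}
Third, $m_k=E(Y^k)$ is finite when $k\xi<1$. For $k\geq1$ the first property gives $m_k=k\int_0^\infty y^{k-1}\Pr(Y>y)\,dy=k(m_{k-1}+\xi m_k)$, hence
\begin{equation}\label{eq:mom}
m_k=k!/(\lambda_1\dotsm\lambda_k).
\end{equation}
In particular, for $\xi<1/2$ the coefficient of variation (CV) of the excess $(X-t\mid X>t)$ has the same value $c_\xi=\lambda_2^{-1/2}$ at every threshold.

Let $X_1,\dotsc,X_n$ be independent copies of $X$, of which $n(t)$ exceed $t$. The \emph{empirical residual CV} is
\[
cv_n(t)=\frac{sd\{X_j-t\mid X_j>t\}}{\operatorname{mean}\{X_j-t\mid X_j>t\}},
\]
with $cv_n(t)=0$ if $n(t)\le1$. The variance is taken with divisor $n(t)$. The divisor $n(t)-1$ would multiply $cv_n$ by $1+O_p(1/n)$, uniformly on compact subsets of $[0,\sigma)$, and would change none of the limits below.

Castillo \emph{et al.}~\cite[Theorem~2 and Corollary~4]{Castillo14} find the limit of $cv_n$ for exponential samples. They expand $cv_n(t)$ in the sample versions of the truncated moments $\mu_k(t)=E[X^k1_{(X>t)}]$, $k=0,1,2$, with a gradient $b(t)$ that depends on the threshold. The covariance then has to be extracted from the matrix product
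\begin{equation}\label{eq:old}
b(s)'\,\bigl(\mu_{i+j}(t)-\mu_i(s)\mu_j(t)\bigr)_{i,j=0,1,2}\;b(t),\quad s\le t,
\end{equation}
which involves the five functions $\mu_0,\dotsc,\mu_4$. Their convergence is that of finite-dimensional distributions, and tightness is expressly left aside. Del Castillo and Padilla~\cite[Theorem~5]{Castillo16} state the extension to every GPD with $\xi<1/4$, referring to that argument for the proof. Their covariance contains a polynomial with thirteen terms. This theorem is the basis of their tests and their threshold selection method, see also the review~\cite{Belzile26}. All comparisons here are with the arXiv versions of \cite{Castillo14} and~\cite{Castillo16}; the journal texts were not consulted.

The proof below also uses the central limit theorem and the delta method, but it removes the calculation~\eqref{eq:old}. When the moments are taken about the threshold and divided by their expectations, the gradient is a constant multiple of $(1,-2,1)$. The linear term is then one fixed quadratic in the standardized excess, and by~\eqref{eq:stab} the whole covariance function follows from two numbers.

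Several ingredients have precedents. Up to the factor $n(t)$, the quantity $1+cv_n^2$ is the statistic of Greenwood~\cite{Greenwood46}. The variance at a single threshold is equivalent to that of the moment estimator in Hosking and Wallis~\cite{Hosking87}. Writing residual moments as integrals of the empirical process, as is done here for tightness, is the approach to mean residual life of Yang~\cite{Yang78} and Hall and Wellner~\cite{Hall17}.

Section~\ref{sec:trans} treats the other theorem of \cite{Castillo16}, which turns heavy tails into light ones. Section~\ref{sec:limit}, which is independent of it, proves the limit theorem and adds tightness. Section~\ref{sec:test} deduces the limit laws of the test statistics, and Section~\ref{sec:ex} gives examples.

\section{Transformation of the tail}\label{sec:trans}

The next result is \cite[Theorem~3]{Castillo16}. The proof follows the reciprocal hazard through the change of variable, as Wadsworth \emph{et al.}~\cite{Wadsworth10} do for Box--Cox transformations.

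\begin{thm}\label{thm:trans}
Suppose that $X$ is $\GPD(\xi,\psi)$, and that $c\ge0$ or $c\le-\sigma$. The law of $X^*=-1/(X+c)$ is a translate of a $\GPD$ if and only if $\xi c=\psi$. In that case $Z=X^*+1/c$ is $\GPD(-\xi,\xi^2/\psi)$.
\end{thm}

\begin{proof}
The map $y=-1/(x+c)$ is increasing on $(0,\sigma)$, with $dy/dx=y^2$. Hence $X^*$ has reciprocal hazard
\[
y^2(\psi+\xi x)=(\psi-\xi c)y^2-\xi y .
\]
For a translate of a GPD this must be affine in $y$, which forces $\xi c=\psi$. Conversely, if $\xi c=\psi$, then $Z$ has lower endpoint $0$ and reciprocal hazard $r(z)=\xi^2/\psi-\xi z$. Its tail function $\exp(-\int_0^z du/r(u))$ is therefore that of $\GPD(-\xi,\xi^2/\psi)$.
\end{proof}

\section{The residual CV process}\label{sec:limit}

For $\xi<1/4$ put
\[
A=\frac{3\lambda_1^3}{\lambda_2\lambda_3\lambda_4},\qquad
B=\frac{2\lambda_1^2}{\lambda_2^2\lambda_3}.
\]

\begin{thm}\label{thm:main}
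Suppose that $X$ is $\GPD(\xi,\psi)$ with $\xi<1/4$. The finite-dimensional distributions of $G_n(t)=\sqrt n\,(cv_n(t)-c_\xi)$, $0\le t<\sigma$, converge to those of a centred Gaussian process $G$ with covariance
\begin{equation}\label{eq:rho}
\rho_\xi(s,t)=\frac{Aa^2-Ba}{\Fb(s)},\qquad a=\frac{\psi_t}{\psi_s},\quad s\le t.
\end{equation}
\end{thm}

\begin{proof}
\emph{Linearization.} Write $(x-t)_+^k=(x-t)^k1_{(x>t)}$, also for $k=0$. By \eqref{eq:stab}, $E(X-t)_+^k=\Fb(t)\psi_t^km_k$, so the averages
\[
S_k(t)=\frac1n\sum_{j=1}^n\frac{(X_j-t)_+^k}{\Fb(t)\psi_t^km_k},\quad k=0,1,2,
\]
have mean $1$. Since $m_4<\infty$, they are $1+O_p(n^{-1/2})$. One plus a squared CV is the second moment divided by the squared mean, so for $n(t)>0$
\begin{equation}\label{eq:exact}
1+cv_n^2=(1+c_\xi^2)\,S_0S_2/S_1^2 .
\end{equation}
Thus $cv_n(t)$ is a function of $(S_0,S_1,S_2)$ alone, the same for all $t$. This function is smooth near $(1,1,1)$. At that point its value is $c_\xi$ and its gradient is $\kappa\,(1,-2,1)$, where $\kappa=(1+c_\xi^2)/(2c_\xi)=\lambda_1/\sqrt{\lambda_2}$. Hence
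\begin{equation}\label{eq:lin}
\begin{split}
G_n(t)&=\kappa\sqrt n\,\bigl(S_0(t)-2S_1(t)+S_2(t)\bigr)+O_p(n^{-1/2})\\
&=\frac{\kappa}{\sqrt n}\sum_{j=1}^n\frac{1_{(X_j>t)}}{\Fb(t)}\,
h\Bigl(\frac{X_j-t}{\psi_t}\Bigr)+O_p(n^{-1/2}),
\end{split}
\end{equation}
where
\[
h(y)=1-2y/m_1+y^2/m_2=1-2\lambda_1y+\tfrac12\lambda_1\lambda_2y^2 .
\]
The summands have finite variance, and they are centred because $Eh(Y)=1-2+1=0$. The multivariate central limit theorem gives a centred Gaussian limit.

\emph{Covariance.} Let $s\le t$ and $d=(t-s)/\psi_s$, so that $a=1+\xi d$. The product of the summands at $s$ and $t$ vanishes unless $X>t$. On that event \eqref{eq:stab} replaces $(X-t)/\psi_t$ by $Y$ and $(X-s)/\psi_s$ by $d+aY$. Therefore
\begin{equation}\label{eq:cov}
\rho_\xi(s,t)=\kappa^2\,E[h(Y)\,h(d+aY)]\,/\,\Fb(s).
\end{equation}
Since $h$ is quadratic and $\xi d=a-1$,
\[
h(d+aY)=h(d)+ah'(d)Y+\tfrac12\lambda_1\lambda_2a^2Y^2,\qquad
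\xi h'(d)=\lambda_1(\lambda_2a-1).
\]
The constant $h(d)$ contributes nothing to \eqref{eq:cov}, as $Eh(Y)=0$. The other two terms need only the following values, given by \eqref{eq:mom}:
\begin{align*}
E[Yh(Y)]&=\frac1{\lambda_1}-\frac4{\lambda_2}+\frac3{\lambda_3}
=\frac{2\xi}{\lambda_1\lambda_2\lambda_3},\\
E[Y^2h(Y)]&=\frac2{\lambda_1\lambda_2}-\frac{12}{\lambda_2\lambda_3}+\frac{12}{\lambda_3\lambda_4}
=\frac{2(1+5\xi)}{\lambda_1\lambda_2\lambda_3\lambda_4}.
\end{align*}
Consequently
\[
E[h(Y)\,h(d+aY)]
=\frac{2a(\lambda_2a-1)}{\lambda_2\lambda_3}+\frac{(1+5\xi)a^2}{\lambda_3\lambda_4}
=\frac{3\lambda_1a^2}{\lambda_3\lambda_4}-\frac{2a}{\lambda_2\lambda_3},
\]
and multiplication by $\kappa^2=\lambda_1^2/\lambda_2$ gives $Aa^2-Ba$.
\end{proof}

Formula \eqref{eq:rho} is the covariance of \cite[Theorem~5]{Castillo16}. For $\xi=0$ one has $a=1$, $A=3$ and $B=2$, so $\rho_0(s,t)=\exp((s\wedge t)/\psi)$. For $\xi\ne0$ it reads
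\[
\rho_\xi(s,t)=\Bigl(\frac{\psi_s}{\psi}\Bigr)^{1/\xi}\,
\frac{\lambda_1^2\,P}{\lambda_2^2\lambda_3\lambda_4\,\psi_s^2},\qquad
P=3\lambda_1\lambda_2\psi_t^2-2\lambda_4\psi_s\psi_t,
\]
and the thirteen terms displayed there are the expansion
\begin{align*}
P&=(6\xi^2-\xi+1)\psi^2+(12\xi^3-10\xi^2+4\xi)\psi t+(8\xi^2-2\xi)\psi s\\
&\quad+(6\xi^4-9\xi^3+3\xi^2)t^2+(8\xi^3-2\xi^2)st .
\end{align*}
The theorem of \cite{Castillo16} is thus completely proved. The rest of the paper strengthens and applies it.

\subsection{Tightness}

Fix $0<\tau<\sigma$. A sequence of processes $Z_n$ in the Skorokhod space $D[0,\tau]$ is called \emph{$C$-tight} if $\sup_t|Z_n(t)|=O_p(1)$ and, for every $\varepsilon>0$,
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_{n\to\infty}
\Pr\Bigl\{\sup_{|s-t|\le\delta}|Z_n(s)-Z_n(t)|>\varepsilon\Bigr\}=0 .
\end{equation}
This property is preserved by sums, by multiplication by a fixed continuous function, and by adding terms that are uniformly $o_p(1)$. Two classical results are needed. A $C$-tight sequence whose finite-dimensional distributions converge is weakly convergent in $D[0,\tau]$, and the limit has continuous paths, see \cite[Theorems~15.1 and~15.5]{Billingsley68}. By Donsker's theorem, the empirical process $\sqrt n(F_n-F)$ of an independent sample from a continuous $F$ is $C$-tight, see \cite[Theorem~16.4]{Billingsley68}.

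\begin{thm}\label{thm:tight}
Under the assumptions of Theorem~\ref{thm:main}, and for every $0<\tau<\sigma$, the sequence $G_n$ is $C$-tight. Hence it converges weakly in $D[0,\tau]$ to a continuous version of~$G$.
\end{thm}

\begin{proof}
Let $W_k(t)=n^{-1/2}\sum_j[(X_j-t)_+^k-E(X-t)_+^k]$. Then $W_0=-\sqrt n(F_n-F)$ is $C$-tight. For $k=1,2$ and $x>0$ one has $(x-t)_+^k=x^k-k\int_0^t(x-u)_+^{k-1}du$, so
\[
W_k(t)=W_k(0)-k\int_0^tW_{k-1}(u)\,du .
\]
Here $W_k(0)=O_p(1)$, since $m_4<\infty$. It follows, first for $k=1$ and then for $k=2$, that $W_k$ is Lipschitz with a constant that is $O_p(1)$, and so is $C$-tight.

Each $\sqrt n(S_k-1)$ is $W_k$ divided by a positive continuous function, so it is $C$-tight too. In particular $\sup_{t\le\tau}|S_k(t)-1|=O_p(n^{-1/2})$. The function expanded in \eqref{eq:lin} does not depend on $t$, so the remainder there is $O_p(n^{-1/2})$ uniformly on $[0,\tau]$. The first line of \eqref{eq:lin} now shows that $G_n$ is $C$-tight.
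\end{proof}

\section{Limit laws of the test statistics}\label{sec:test}

In this section $X$ is $\GPD(\xi,\psi)$ with $\xi<1/4$.

\subsection{One threshold}

The pointwise limit in \cite[Corollary~6]{Castillo16} is the case $a=1$.

\begin{cor}
For $0\le t<\sigma$, the variable $\sqrt{n(t)}\,(cv_n(t)-c_\xi)$ is asymptotically normal with mean zero and variance
\[
A-B=\frac{(1-\xi)^2(6\xi^2-\xi+1)}{(1-2\xi)^2(1-3\xi)(1-4\xi)} .
\]
\end{cor}

\begin{proof}
Take $s=t$ in \eqref{eq:rho}, and use $n(t)/n\to\Fb(t)$ and $3\lambda_1\lambda_2-2\lambda_4=6\xi^2-\xi+1$.
\end{proof}

\subsection{Several thresholds}

Fix $m\ge1$ and $0<p<1$. Let $q_0=0$, and for $1\le k\le m$ let $q_k$ be the empirical quantile of order $1-p^k$. The statistics of \cite{Castillo16} for known and unknown $\xi$ are
\[
T_m(\xi)=n\sum_{k=0}^mp^k(cv_n(q_k)-c_\xi)^2,\qquad
T_m=\min_c\;n\sum_{k=0}^mp^k(cv_n(q_k)-c)^2 .
\]
The thresholds are random, and this is where Theorem~\ref{thm:tight} is used. For $\xi=0$ and $p=1/2$, the limit of $T_m(\xi)$ is given in \cite[Theorem~8]{Castillo14}. Put
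\[
R(w)=Aw^{1/2-2\xi}-Bw^{1/2-\xi},\quad 0<w\le1 .
\]

\begin{cor}\label{cor:T}
Let $V=(V_0,\dotsc,V_m)$ be a centred normal vector with $E(V_iV_j)=R(p^{|i-j|})$. Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $e=(p^{k/2})_{k=0}^m$. Then, as $n\to\infty$ with $m$ and $p$ fixed,
\[
T_m(\xi)\overset{d}{\to}\|V\|^2,\qquad T_m\overset{d}{\to}\|\Pi V\|^2 .
\]
\end{cor}

\begin{proof}
Define $t_k$ by $\Fb(t_k)=p^k$, and choose $\tau\in(t_m,\sigma)$. As $F$ is strictly increasing on $[0,\sigma)$, $q_k\to t_k$ in probability. By \eqref{eq:equi}, $G_n(q_k)-G_n(t_k)\to0$ in probability. For $i\le j$ one has $\psi_{t_j}/\psi_{t_i}=p^{-\xi(j-i)}$, so \eqref{eq:rho} gives $p^{(i+j)/2}\rho_\xi(t_i,t_j)=R(p^{j-i})$. Hence $V^{(n)}=(p^{k/2}G_n(q_k))_{k=0}^m$ converges in distribution to $V$. Finally, $T_m(\xi)=\|V^{(n)}\|^2$ and $T_m=\min_u\|V^{(n)}-ue\|^2=\|\Pi V^{(n)}\|^2$.
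\end{proof}

\section{Examples}\label{sec:ex}

For the exponential distribution, $h(y)=1-2y+y^2/2$ is the second Laguerre polynomial. It has norm one and is orthogonal to linear functions. Since $h(d+y)-h(y)$ is linear, the expectation in \eqref{eq:cov} equals $1$ with no calculation. This explains the Ornstein--Uhlenbeck correlation $R(w)=\sqrt w$ found in~\cite{Castillo14}.

For the uniform distribution, $\xi=-1$, the constants are $A=2/5$ and $B=2/9$. Their difference is the variance $8/45$ reported in~\cite{Castillo16}.

The Danish fire insurance losses are modelled in \cite{Castillo16} with $\xi=1/2$. If the parameters are treated as known, Theorem~\ref{thm:trans} leads to $\xi=-1/2$, for which
\[
R(w)=\tfrac{9}{40}\,w\,(3\sqrt w-2).
\]
In this model the residual CVs of the transformed data at two thresholds have negative limiting correlation exactly when the ratio $w$ of the exceedance probabilities is below~$4/9$.

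\end{document}
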